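# Why Can an AUROC Comparison Follow Any Quadratic Form?

Claude

*Autonomous unpublished manuscript*

## Abstract

How can the AUROC gap between two scores be made to follow a prescribed quadratic function of the population mix? Movahhedrad, Hasani Balyani, and Mousavi Davoudi showed that every rational symmetric form arises in this way after rescaling, and deduced that dominance over all mixtures is coNP-hard. We derive their realization from one pointwise identity. Each positive example places its two scores on opposite sides of a random integer, and a biased coin decides which score is higher. The gap against a negative example is then the coin's sign if the negative sits at that integer, and zero otherwise. One expectation completes the argument. For $K$ groups, it allows every rational scale up to $1/K$, including the original $1/(4(K+1))$. A reflected version attains the original scale with one score constant, so it is coNP-hard even to decide whether a single score is at least as good as chance on every mixture.

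## 1. Introduction

Pooled AUROC compares a positive and a negative example that may come from different groups. When the groups share a prevalence, the gap between two scores is therefore a quadratic form in the group weights. Scalar scores must place all examples on a line. Does this restrict which forms can occur?

Movahhedrad et al. [7, Theorem 1] show that, up to scale, it does not. Their proof builds the law of each score separately. It prescribes tail probabilities, takes differences to obtain point masses, and bounds the endpoint and interior masses to show that they are nonnegative. Two telescoping sums verify the total mass and the tails. The marginals are then coupled, and a matrix representation of AUROC gives the gap.

We specify the two scores together and subtract before taking expectations. The scores of any one positive example disagree about exactly one negative group, so each matrix entry is controlled by its own coin. The law is a probability distribution by construction, and no marginal or tail probability has to be computed.

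**Scope and related work.** The theorem and the placement of negatives at integers and positives at half-integers are due to [7]. Our contributions are the paired construction, the shorter proof it permits, and the extension to a constant baseline. The cross-group expansion of AUROC appears in Kallus and Zhou [3].

Arranging for all comparisons but one to cancel is an old idea, used by McGarvey [5] to realize arbitrary majority relations. Moon and Moser [6] realize oriented graphs by comparisons between teams. Angel and Davis [1] realize tournaments by dice, deciding each matchup by the order of two consecutive face values while the other comparisons balance. Our constructions use the same kind of cancellation to prescribe exact values.

The passage from quadratic forms to hardness is classical. At this step, [7] cites the hardness of copositivity [9]. We instead use the Motzkin–Straus formula [8], whose connection to copositivity is developed by de Klerk and Pasechnik [2], and include its standard short proof. The only result we assume is the NP-completeness of independent set [4].

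## 2. Comparison at Equal Prevalence

Each group $g\in\{1,\ldots,K\}$ has a law $P_g$ for a label $Y\in\{0,1\}$ and two real scores $(S_A,S_B)$. Its prevalence is $\pi_g=P_g(Y=1)$. A weight vector $q$ in the simplex $\Delta_K=\{q\ge0:\mathbf 1^\top q=1\}$ gives the population $P_q=\sum_g q_gP_g$.

Draw a positive example from $P_q(\cdot\mid Y=1)$ and, independently, a negative example from $P_q(\cdot\mid Y=0)$. Mark their scores with $+$ and $-$. With $\phi(s,t)=\mathbf 1\{s>t\}+\frac12\mathbf 1\{s=t\}$, define

$$
\operatorname{AUC}_A(q)=\mathbb E\,\phi(S_A^+,S_A^-),\qquad
\operatorname{AUC}_B(q)=\mathbb E\,\phi(S_B^+,S_B^-),
$$

and let $\Delta(q)=\operatorname{AUC}_A(q)-\operatorname{AUC}_B(q)$.

Throughout, $\pi_g=1/2$. The label is then independent of the group, so both examples have group distribution $q$. Conditioning on their groups gives

$$
\Delta(q)=\sum_{g,h}q_gq_h\,d_{gh},\tag{1}
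$$

where $d_{gh}$ is the mean of $\phi(S_A^+,S_A^-)-\phi(S_B^+,S_B^-)$ for a positive from group $g$ and a negative from group $h$.

**The decision problem.** *Universal dominance* asks whether $\Delta(q)\ge0$ for all $q\in\Delta_K$. The input lists the atoms of each $P_g$ and their masses as rational numbers.

## 3. What One Coin per Entry Can Realize

Setting $\varepsilon=1/(4(K+1))$ in the following statement recovers all of [7, Theorem 1].

**Theorem 1 (Quadratic realization and hardness).** *Let $D$ be a rational symmetric $K\times K$ matrix with entries in $[-1,1]$, and let $\varepsilon\in(0,1/K]$ be rational. In time polynomial in the encoding of $(D,\varepsilon)$, one can construct group laws with prevalence $1/2$ and at most $2K+1$ atoms each such that*

$$
\Delta(q)=\varepsilon\,q^\top Dq\qquad(q\in\Delta_K).
$$

*Universal dominance is coNP-hard for finitely supported laws with all prevalences equal to $1/2$.*

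**Construction.** In group $g$, choose the label by a fair coin. For a positive, draw $J$ uniformly from $\{1,\ldots,K\}$, and then draw a sign $\sigma\in\{-1,+1\}$ with mean $K\varepsilon D_{gJ}\in[-1,1]$. Set

$$
(S_A,S_B)=
\begin{cases}
(g,\;g), & Y=0,\\[2pt]
\left(J+\tfrac\sigma2,\;J-\tfrac\sigma2\right), & Y=1.
\end{cases}\tag{2}
$$

The only integer between the two scores of a positive is $J$. Against a negative from group $h$, the comparison therefore contributes $\sigma$ if $J=h$ and zero otherwise, for a mean of $\varepsilon D_{gh}$. Appendix A.1 writes out this calculation, and Appendix A.2 proves hardness. As in [7], the two scorers can be taken to be the coordinate maps of a feature vector, so neither takes the label as an input.

In (2), score $B$ cancels the comparisons with $J\ne h$. A random reflection of the score axis can do this instead.

**Theorem 2 (Comparison with chance).** *Let $D$ be as in Theorem 1, and let $\varepsilon\in(0,1/(4K)]$ be rational. In polynomial time, one can construct finitely supported group laws with prevalence $1/2$ such that*

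$$
\operatorname{AUC}_A(q)=\tfrac12+\varepsilon\,q^\top Dq\qquad(q\in\Delta_K).
$$

*Deciding whether a single score has AUROC at least $1/2$ on every mixture is coNP-hard.*

A constant score has AUROC $1/2$, and $1/(4(K+1))<1/(4K)$. The original theorem thus remains true under the added requirement $S_B\equiv0$. Appendix A.3 gives the proof, which is not needed for Theorem 1.

## 4. Discussion and Conclusion

Raising one score can change its comparisons with many negative groups. Exchanging two scores across a single integer changes the comparison with only one. This is why the entries of $D$ can be set independently. The marginals of (2) still involve differences of adjacent entries of $D$, as those in [7] do, but the paired argument never uses them. It also raises the admissible scale by more than a factor of four. The bound on positive atoms per group falls to $2K$, from $(K+1)^2$ in the product coupling of [7].

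**Limitations.** We do not claim that the scale $1/K$ is optimal. As in the original theorem, hardness concerns exact dominance with $K$ part of the input, and the gaps in the reduction shrink as $K$ grows. The other theorems and the experiments of [7] are not revisited.

## Appendix A. Complete Proofs

### A.1 Realization

*Proof of Theorem 1, first assertion.* Use the laws (2). For every integer $h$,

$$
\phi\!\left(J+\tfrac\sigma2,\,h\right)-\phi\!\left(J-\tfrac\sigma2,\,h\right)=\sigma\,\mathbf 1\{J=h\}.
$$

Indeed, both scores lie strictly on the same side of $h$ unless $J=h$, in which case only the larger one exceeds $h$. For a positive from group $g$, taking expectations gives

$$
d_{gh}=\tfrac1K\cdot K\varepsilon D_{gh}=\varepsilon D_{gh},
$$

so $\Delta(q)=\varepsilon q^\top Dq$ by (1). The law $P_g$ has mass $1/2$ at $(0,g,g)$ and mass $(1\pm K\varepsilon D_{gj})/(4K)$ at $(1,\,j\pm\frac12,\,j\mp\frac12)$ for $1\le j\le K$. These $2K+1$ points and their masses can be written down in polynomial time. ∎

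### A.2 Hardness

We use Karp's theorem [4] in the following form: given a simple graph and an integer $k\ge1$, it is NP-complete to decide whether the graph has an independent set of more than $k$ vertices. This is the clique problem in the complementary graph.

*Proof of Theorem 1, second assertion.* Let the graph have vertices $1,\ldots,K$ and independence number $\alpha$. Put $M_{gh}=1$ if $g$ and $h$ are equal or adjacent, and $M_{gh}=0$ otherwise. The Motzkin–Straus formula states that

$$
\min_{q\in\Delta_K}q^\top Mq=1/\alpha.\tag{3}
$$

To prove it, choose a minimizer $q$ with smallest support. Suppose that the support contains adjacent vertices $g$ and $h$. On the segment $q+t(e_g-e_h)$, $-q_g\le t\le q_h$, the form is affine in $t$, because $M_{gg}-2M_{gh}+M_{hh}=0$. One endpoint is then a minimizer with smaller support, a contradiction. It therefore suffices to minimize over mixtures supported on independent sets. On an independent set of size $r$, the form is $\sum_g q_g^2$, whose minimum is $1/r$. This proves (3).

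Now realize $D_{gh}=M_{gh}-1/k\in[-1,1]$ by the first assertion, with $\varepsilon=1/(4(K+1))$. Then

$$
\Delta(q)=\varepsilon\left(q^\top Mq-1/k\right).
$$

By (3), universal dominance holds exactly when $\alpha\le k$. The reduction takes polynomial time, so universal dominance is coNP-hard. ∎

### A.3 Reflection and the Constant Baseline

*Proof of Theorem 2.* In group $g$, draw $Y$, $J$, and $\sigma$ as before, except that $\sigma$ now has conditional mean $4K\varepsilon D_{gJ}\in[-1,1]$. Draw an independent fair sign $R$. Give a negative the score $S_A=Rg$ and a positive the score $S_A=RJ+\sigma/2$, and set $S_B=0$. These laws have $O(K)$ atoms each, with rational masses computable in polynomial time.

Take a positive from group $g$ and write $T=RJ$. Take an independent negative from group $h$, with score $T'=R'h$. Since $T$ and $T'$ are integers,

$$
\phi\!\left(T+\tfrac\sigma2,\,T'\right)=\phi(T,T')+\tfrac\sigma2\,\mathbf 1\{T=T'\}.
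$$

The first term on the right has mean $1/2$, because $T-T'$ is symmetric about zero. The event $T=T'$ occurs exactly when $J=h$ and $R=R'$, so the second term has mean

$$
\frac12\cdot\frac1{2K}\cdot4K\varepsilon D_{gh}=\varepsilon D_{gh}.
$$

Score $B$ always contributes $1/2$. Hence $d_{gh}=\varepsilon D_{gh}$, and (1) gives $\operatorname{AUC}_A(q)=\frac12+\varepsilon q^\top Dq$. Using these laws in the reduction of Appendix A.2 proves the hardness assertion. ∎
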